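# PERTURBED OPTIMIZATION IN BANACH SPACES: A SHORT PROOF OF THE EXPANSIONS BASED ON SQUARE ROOT PATHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnans and Cominetti found the leading term in the variation of the optimal value of a smooth parametric program whose solutions may move like the square root of the parameter. One of their theorems uses Lagrange multipliers and the other uses singular multipliers. We give a short common proof of both. Like them, we assume a reflexive space, a nearly optimal path, a constraint qualification, a second-order sufficient condition with weakly lower semicontinuous Hessians, and a polyhedricity-type condition. Their restorability hypothesis is not needed, and we correct a misprint in the second theorem. A single lemma, proved by Ekeland's principle and uniform boundedness, replaces both the restoration of feasibility and the duality theory.

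**Key words.** sensitivity analysis, optimal value function, square root expansion, directional constraint qualification, variational principle

**AMS subject classifications.** 46N10, 49K27, 49K40, 90C31

## 1. Introduction.

Let $X,Y$ be Banach spaces and $K\subset Y$ a closed convex set. Let $f:X\times\mathbb R\to\mathbb R$ and $G:X\times\mathbb R\to Y$ be $\mathcal C^2$. For $u\ge0$ we consider

$$(P_u)\qquad \min_x\{f(x,u):G(x,u)\in K\},$$

with feasible set $F(u)$ and value $v(u)$. For any other problem $(P)$, we write $v(P)$ for its value and $S(P)$ for its solution set. Fix a solution $x_0$ of $(P_0)$. After translations,

$$x_0=0,\qquad G(0,0)=0\in K,\qquad v(0)=f(0,0)=0.$$

A *feasible path* is a family $x_u\in F(u)$, defined for small $u>0$, that tends to $0$ as $u\downarrow0$. It is *$o(u)$-optimal* if $f(x_u,u)\le v(u)+o(u)$, and likewise for other orders. With $A:=G'_x(0,0)$ and $b:=G'_u(0,0)$, Robinson's condition [16] and its directional version [4, 12] read

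$$(CQ)\quad 0\in\operatorname{int}[AX-K],\qquad\qquad (DCQ)\quad 0\in\operatorname{int}[AX+(0,\infty)b-K].$$

For nonlinear programs, solutions varying as $\sqrt u$ were studied by Gauvin and Janin [9], by Bonnans, Ioffe, and Shapiro [6], and by Bonnans [3]. Bonnans and Cominetti [5] carried the theory to Banach spaces under a condition $(SDCQ)$, which is $(DCQ)$ together with a restorability property. Their main results are an expansion of order $u$ when multipliers exist [5, Thm. 3.9] and one of order $\sqrt u$ when they do not [5, Thm. 4.6]. Restoration under $(DCQ)$ alone is treated in the book [7, §4.8] and in the directional regularity theory of [1, 2], so we claim no priority for dropping restorability.

Our purpose is to simplify the proof. Theorems 4.1 and 4.2 below contain the two theorems of [5]. They also show, under the same hypotheses, that every solution of the limiting subproblem comes from a nearly optimal path.

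The argument of [5], and to our knowledge that of [7], constructs paths from a primal subproblem by a restoration result and then reaches the multipliers through a duality theorem. We go directly from an inequality on multipliers to a feasible path (Lemma 2.2). This lemma does three jobs:

- Applied to the cost and the constraint together, it gives the upper estimate of order $u$.
- Applied with zero cost, it gives the upper estimate of order $\sqrt u$.
- Applied to a linear mapping, it closes the duality gap.

No metric regularity, open mapping, or convex duality theorem is invoked. Of second-order tangent sets we need only two elementary inclusions.

Several ingredients are borrowed. Applying Ekeland's principle [8] to a constraint residual goes back to Ioffe [13]. Cost and constraints are joined into one object in [10, 14]. The sign condition in Lemma 2.2 resembles Gfrerer's second-order condition for subregularity (see [11, Thm. 1]). Keeping weak\* limits of multipliers nonzero by a finite codimension hypothesis is familiar in optimal control [15]. The contraction $d\mapsto\gamma d$ and the lower estimate come from [4, 5].

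We read [5, Thm. 4.6] with the hypotheses of [5, Prop. 4.5], on which its proof rests: the semicontinuity is weak, and the path is $o(\sqrt u)$-optimal. The printed statement has $O(\sqrt u)$, and with that order it is false.

Section 2 constructs feasible paths, §3 estimates the cost, and §4 deduces the two theorems. The appendix gives a counterexample to the misprinted statement.

## 2. Feasible paths under the directional qualification condition.

Put $a:=f'_x(0,0)$ and

$$p(d):=f'_u(0,0)+\tfrac12f''_x(0,0)dd,\qquad q(d):=b+\tfrac12G''_x(0,0)dd.$$

The tangent cone, the critical cone, and the second-order tangent set are

$$T:=\overline{\mathbb R_+K},\qquad C_0:=\{d: ad\le0,\ Ad\in T\},$$

$$T_2^K(d):=\{y:\operatorname{dist}(tAd+t^2y,K)=o(t^2)\text{ as }t\downarrow0\}.$$

Call $d$ *flat* if $0\in T_2^K(d)$. Positive multiples of a flat direction are flat.

We treat both theorems at once by giving the cost a weight $\theta\in\{0,1\}$. Set

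$$M_\theta:=\{\lambda\in Y^*:\lambda\le0\text{ on }K,\ \theta a+A^*\lambda=0\},\qquad 
\Pi_\theta(d):=\sup_{\lambda\in M_\theta}\{\theta p(d)+\langle\lambda,q(d)\rangle\}.$$

In the notation of [5], $M_1=\Lambda_0$ is the set of Lagrange multipliers, $M_0\setminus\{0\}=\Lambda^s$ is the set of singular multipliers, and $\Pi_1=\Pi$. Since $M_0$ is the polar of the convex cone $T-AX$, the bipolar theorem gives

$$\Pi_0(d)=0\ \text{ if }q(d)\in\overline{T-AX},\qquad \Pi_0(d)=\infty\ \text{ otherwise.}\tag{2.1}$$

**LEMMA 2.1.** *The following properties hold.*

(P1) *For every $d$, $T_2^K(d)\subset\overline{T-\mathbb R_+Ad}$. If $d$ is flat, then $\mathbb R_+K\subset T_2^K(d)$.*

(P2) *Under $(DCQ)$, we have $Y=AX+\mathbb Rb-\mathbb R_+K$, $\Pi_\theta(0)<\infty$, and $\langle\lambda,b\rangle<0$ for all $\lambda\in\Lambda^s$.*

(P3) *Condition $(CQ)$ implies $(DCQ)$ and the boundedness of $\Lambda_0$. In that case $\Pi_1$ is continuous if $\Lambda_0\neq\emptyset$.*

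*Proof.* (P1) If $y\in T_2^K(d)$, then $y+Ad/t+o(1)\in T$, which gives the first inclusion. If $k_t=tAd+o(t^2)\in K$, $k\in K$, and $s\ge0$, then for small $t$ the point $(1-st^2)k_t+st^2k=tAd+t^2sk+o(t^2)$ lies in $K$. This gives the second.

(P2) Every small $y$ can be written $y=Aw+\tau b-k$ with $\tau>0$ and $k\in K$. This proves the first assertion and shows that

$$\langle\lambda,y\rangle\ge-\theta aw+\tau\langle\lambda,b\rangle\qquad\text{for all }\lambda\in M_\theta.\tag{2.2}$$

For the second assertion take $y=0$. For the third take $\theta=0$ and $y$ with $\langle\lambda,y\rangle<0$.

(P3) Every small $y$ now has such a representation with $\tau=0$. Representing $y-\tau b$ for a small $\tau>0$ gives $(DCQ)$. By (2.2) for $\pm y$, the set $\Lambda_0$ is pointwise bounded, hence bounded. So $\Pi_1$ is a supremum of functions that are uniformly Lipschitz on bounded sets. □

We use Ekeland's principle [8] in the following form. If $\psi:X\to[0,\infty)$ is continuous and $\delta>0$, then some $h$ with $\psi(h)\le\psi(0)$ minimizes $\psi+\delta\|\cdot-h\|$.

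**LEMMA 2.2.** *Let $Z$ be a Banach space and $C\subset Z$ a closed convex set containing $0$. Let $\Phi:X\times\mathbb R\to Z$ be $\mathcal C^2$ with $\Phi(0,0)=0$. Given $d\in X$, put $B:=\Phi'_x(0,0)$ and $z:=\Phi'_u(0,0)+\frac12\Phi''_x(0,0)dd$. Assume that*

(a) *$Z=BX+V-\mathbb R_+C$ for some finite-dimensional subspace $V$;*

(b) *$\operatorname{dist}(tBd,C)=o(t^2)$ as $t\downarrow0$;*

(c) *$\langle\nu,z\rangle<0$ for every nonzero $\nu\in Z^*$ with $B^*\nu=0$ and $\nu\le0$ on $C$.*

*Then there is $x_u=\sqrt u\,d+o(\sqrt u)$ such that $\Phi(x_u,u)\in C$ for all small $u>0$.*

*Proof.* By (b), choose $c_u\in C$ with $c_u=\sqrt u\,Bd+o(u)$. Whenever $h_u=o(\sqrt u)$, Taylor's formula gives

$$\Phi(\sqrt u\,d+h_u,u)=c_u+Bh_u+uz+o(u).\tag{2.3}$$

Apply Ekeland's principle with $\delta=\sqrt u$ to

$$\psi_u(h):=\operatorname{dist}\big(\Phi(\sqrt u\,d+h,u),C\big)+u^{1/4}\|h\|,$$

and call the resulting point $h_u$. By (2.3), $\psi_u(0)=O(u)$, so $h_u=O(u^{3/4})$. Put $x_u:=\sqrt u\,d+h_u$ and $y_u:=\Phi(x_u,u)$. Suppose that $y_u\notin C$ along a sequence $u\downarrow0$, to which we now restrict $u$.

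Linearizing $\Phi(\cdot,u)$ at $x_u$ changes $\psi_u(h)+\sqrt u\|h-h_u\|$ by $o(\|h-h_u\|)$. The result is a continuous convex function, which is therefore also minimal at $h_u$. The sum and chain rules for continuous convex functions give a subgradient $\nu_u$ of $\operatorname{dist}(\cdot,C)$ at $y_u$ and a subgradient $\xi_u$ of the norm at $h_u$ such that

$$\|\Phi'_x(x_u,u)^*\nu_u+u^{1/4}\xi_u\|\le\sqrt u.$$

Since $y_u\notin C$ and $\Phi'_x(x_u,u)=B+O(\sqrt u)$, we obtain

$$\|\nu_u\|=1,\qquad \langle\nu_u,c\rangle\le\langle\nu_u,y_u\rangle\quad\forall c\in C,\qquad B^*\nu_u=-u^{1/4}\xi_u+O(\sqrt u).\tag{2.4}$$

Thus $B^*\nu_u\to0$. Because $\langle\xi_u,h_u\rangle\ge0$, we also have $\langle\nu_u,Bh_u\rangle\le O(\sqrt u\,\|h_u\|)=o(u)$. Taking $c=c_u$ in (2.4) and using (2.3) gives

$$0\le\langle\nu_u,y_u-c_u\rangle\le u\langle\nu_u,z\rangle+o(u).$$

As $y_u\to0$, every weak\* cluster point $\nu$ of $(\nu_u)$ satisfies $B^*\nu=0$, $\nu\le0$ on $C$, and $\langle\nu,z\rangle\ge0$. By (c), $\nu=0$. The dual unit ball is weak\* compact, so $\nu_u\to0$ weak\*. Since $V$ is finite-dimensional, the positive numbers

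$$\delta_u:=\|B^*\nu_u\|+\|\nu_u|_V\|+\|y_u\|$$

tend to $0$.

By (a), each $\zeta\in Z$ equals $Bw+m-sc$ with $w\in X$, $m\in V$, $s\ge0$, and $c\in C$. Then (2.4) gives

$$\langle\nu_u,\zeta\rangle\ge-\delta_u(\|w\|+\|m\|+s).$$

Applying this to $\pm\zeta$ shows that the functionals $\nu_u/\delta_u$ are pointwise bounded. Their norms $1/\delta_u$ tend to infinity, which contradicts the uniform boundedness principle. □

## 3. Perturbation analysis for a weighted cost.

**3.1. Upper estimates of the cost.** The subproblems used in [5] when multipliers exist are

$$(L^d)\qquad \inf_w\{aw+p(d):Aw+q(d)\in T_2^K(d)\},$$

$$(\tilde L)\quad\inf_{d\in C_0}v(L^d),\qquad\qquad(\tilde D)\quad\inf_{d\in C_0}\Pi_1(d).$$

The following condition covers the polyhedricity hypotheses of both theorems.

$(E_\theta)$ Each $d\in C_0$ is a limit of flat directions $d_n\in C_0$ with $\Pi_\theta(d_n)\to\Pi_\theta(d)$.

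**PROPOSITION 3.1.** *Assume $(DCQ)$, $(E_\theta)$, and $M_\theta\ne\emptyset$. For each $d\in C_0$ with $\Pi_\theta(d)<\infty$ there is a feasible path such that*

$$x_u=\sqrt u\,d+o(\sqrt u),\qquad \theta f(x_u,u)\le u\,\Pi_\theta(d)+o(u).$$

*If $\theta=1$, then also $v(\tilde L)\le\Pi_1(d)$.*

*Proof.* Fix $\eta>0$ and put $r:=\Pi_\theta(d)+\eta$. Choose a flat $d'\in C_0$ with $\|d'-d\|<\eta$ and $\Pi_\theta(d')<r$. Since $M_\theta+\mathbb R_+\Lambda^s\subset M_\theta$, the finiteness of $\Pi_\theta(d')$ forces $\langle\lambda,q(d')\rangle\le0$ for all $\lambda\in\Lambda^s$. Now

$$q(\gamma d')=\gamma^2q(d')+(1-\gamma^2)q(0),$$

and the same holds for $p$. So by (P2), for $\gamma<1$ close to $1$, the flat critical direction $e:=\gamma d'$ satisfies

$$\|e-d\|<\eta,\qquad\Pi_\theta(e)<r,\qquad\langle\lambda,q(e)\rangle<0\quad\forall\lambda\in\Lambda^s.\tag{3.1}$$

Apply Lemma 2.2 in the direction $e$, with $Z=\mathbb R\times Y$ and

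$$C=\mathbb R_-\times K,\qquad\Phi(x,u)=\big(\theta f(x,u)-ru,\ G(x,u)\big).$$

Here $B=(\theta a,A)$ and $z=(\theta p(e)-r,\,q(e))$. Hypothesis (a) holds with $V=\mathbb R\times\mathbb Rb$, by (P2). Hypothesis (b) holds because $e$ is flat and $ae\le0$. A functional $\nu$ as in (c) is either a positive multiple of $(1,\lambda)$ with $\lambda\in M_\theta$, or equals $(0,\lambda)$ with $\lambda\in\Lambda^s$. Thus (c) follows from (3.1).

The lemma shows that

$$\inf_{x\in F(u)}\ \max\Big\{\Big\|\frac{x}{\sqrt u}-d\Big\|,\ \frac{\theta f(x,u)}u-\Pi_\theta(d)\Big\}\le\eta$$

for all small $u$. As $\eta$ is arbitrary, this infimum tends to $0$. Points $x_u$ that attain it within $u$ form the required path.

For $\theta=1$, apply the lemma again, in the direction $0$, to the linear mapping $(x,u)\mapsto Bx+uz$. The data $B,C,z$ are unchanged, so the hypotheses hold, and $Bx+uz\in C$ for some $x$ and some $u>0$. Then $w:=x/u$ satisfies

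$$aw+p(e)\le r,\qquad Aw+q(e)\in\mathbb R_+K\subset T_2^K(e),$$

where the inclusion is (P1). Hence $v(\tilde L)\le r$, and we let $\eta\downarrow0$. □

**3.2. Lower estimates of the cost.** Let $\mathbb B_Y$ be the closed unit ball of $Y$, and put

$$H_\theta(\lambda,d):=\theta f''_x(0,0)dd+\langle\lambda,G''_x(0,0)dd\rangle,$$

$$C_\epsilon:=\{d:ad\le\epsilon\|d\|,\ Ad\in T+\epsilon\|d\|\mathbb B_Y\}.$$

We use two second-order hypotheses.

$(SOC_\theta)$ There are $\alpha,\epsilon>0$ and a bounded set $\Omega\subset M_\theta$ such that $\sup_{\lambda\in\Omega}H_\theta(\lambda,d)\ge\alpha\|d\|^2$ for all $d\in C_\epsilon$.

$(W_\theta)$ For each $\lambda\in M_\theta$, the form $H_\theta(\lambda,\cdot)$ is weakly lower semicontinuous.

Taking $d=0$ in $(SOC_\theta)$ shows that $M_\theta\neq\emptyset$. Condition $(SOC_1)$ is the condition $SOC(\Omega)$ of [5] for some bounded $\Omega$. Under $(CQ)$ it follows from $SOC(\Lambda_0)$, by (P3). Condition $(SSOC)$ of [5] is $(SOC_0)$ with $\Omega=\{\lambda\in\Lambda^s:\|\lambda\|\le1\}$.

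**PROPOSITION 3.2.** *Assume $(SOC_\theta)$ and $(W_\theta)$. Let $x_u$ be a feasible path with $f(x_u,u)\le o(\sqrt u)$ and $\theta f(x_u,u)\le O(u)$. Then $d_u:=x_u/\sqrt u$ is bounded as $u\downarrow0$. If $u_n\downarrow0$ and $d_{u_n}\rightharpoonup d$, then*

$$d\in C_0,\qquad\Pi_\theta(d)\le\liminf_n\frac{\theta f(x_{u_n},u_n)}{u_n}.$$

*Proof.* First-order expansions of $f$ and $G$ give

$$ad_u=\frac{f(x_u,u)}{\sqrt u}+o(1+\|d_u\|),\qquad\operatorname{dist}(Ad_u,T)=o(1+\|d_u\|).\tag{3.2}$$

For $\lambda\in M_\theta$ we have $\langle\lambda,G(x_u,u)\rangle\le0$. Expanding $\theta f+\langle\lambda,G\rangle$ to second order therefore gives

$$\frac{\theta f(x_u,u)}u\ge\theta p(d_u)+\langle\lambda,q(d_u)\rangle+o(1+\|d_u\|^2),\tag{3.3}$$

uniformly for $\lambda$ in bounded sets.

Suppose that $\|d_u\|\to\infty$ along a sequence. By (3.2), eventually $d_u\in C_\epsilon$. The supremum of (3.3) over $\Omega$ then yields $O(1)\ge\frac\alpha2\|d_u\|^2+o(\|d_u\|^2)$, which is impossible. So $d_u$ is bounded.

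Let $d_{u_n}\rightharpoonup d$. Since $T$ is weakly closed, (3.2) gives $d\in C_0$. Finally, pass to the lower limit in (3.3) for fixed $\lambda$, using $(W_\theta)$, and take the supremum over $M_\theta$. □

## 4. Expansion of the cost and of solutions.

**4.1. The case of Lagrange multipliers.** The next result contains [5, Thm. 3.9]. The density hypothesis in (i) is called *extended polyhedricity of the second kind* there.

**THEOREM 4.1.** *Suppose that $X$ is reflexive, that an $o(u)$-optimal path exists, and that $(SOC_1)$ and $(W_1)$ hold. Suppose also that either*

(i) *$(CQ)$ holds and the flat critical directions are dense in $C_0$, or*

(ii) *$(DCQ)$ holds and every $d\in C_0$ is flat.*

*Then:*

(a) *The right derivative $v'(0)$ exists and is finite, $v'(0)=v(\tilde L)=v(\tilde D)$, and $S(\tilde L)\subset S(\tilde D)$.*

(b) *For each $o(u)$-optimal path, $x_u/\sqrt u$ is bounded as $u\downarrow0$ and its weak accumulation points lie in $S(\tilde D)$.*

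(c) *For each $d\in S(\tilde D)$, and so for each $d\in S(\tilde L)$, there is an $o(u)$-optimal path $x_u=\sqrt u\,d+o(\sqrt u)$.*

*Proof.* In both cases $(DCQ)$ and $(E_1)$ hold, by (P3) in case (i). Proposition 3.1 and (P2) give

$$\limsup_{u\downarrow0}\frac{v(u)}u\le v(\tilde D)<\infty,\qquad v(\tilde L)\le v(\tilde D).\tag{4.1}$$

Hence Proposition 3.2 applies to any $o(u)$-optimal path. If $u_n\downarrow0$ and $d_{u_n}\rightharpoonup d$, then

$$v(\tilde D)\le\Pi_1(d)\le\liminf_n\frac{v(u_n)}{u_n}\le v(\tilde D).$$

This proves (b). By reflexivity, such a sequence can be chosen to realize $\liminf_{u\downarrow0}v(u)/u$. Therefore $v'(0)=v(\tilde D)=\Pi_1(d)$, which is finite. For $d\in S(\tilde D)$, the path of Proposition 3.1 is then $o(u)$-optimal, which proves (c).

It remains to compare $(\tilde L)$ with $(\tilde D)$. Let $d\in C_0$ and $\lambda\in\Lambda_0$. We have $\lambda\le0$ on $T$ and $\langle\lambda,Ad\rangle=-ad\ge0$, so $\lambda\le0$ on $T_2^K(d)$ by (P1). For $w$ feasible in $(L^d)$ it follows that

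$$aw+p(d)\ge aw+p(d)+\langle\lambda,Aw+q(d)\rangle=p(d)+\langle\lambda,q(d)\rangle.$$

Thus $\Pi_1(d)\le v(L^d)$ on $C_0$. With (4.1), this gives $v(\tilde L)=v(\tilde D)$ and $S(\tilde L)\subset S(\tilde D)$. □

**4.2. The case of singular multipliers.** The subproblems are now

$$(\hat D)\qquad\min_{d\in C_0}\{ad:q(d)\in\overline{T_2^K(d)-AX}\},$$

$$(\hat R)\qquad\min_{d\in C_0}\{ad:q(d)\in\overline{T-AX}\}.$$

The next result contains [5, Thm. 4.6], read as explained in §1. We do not need to assume that $\Lambda_0$ is empty.

**THEOREM 4.2.** *Suppose that $X$ is reflexive, that an $o(\sqrt u)$-optimal path exists, that $(DCQ)$, $(SOC_0)$, and $(W_0)$ hold, and that every $d\in C_0$ is flat. Then $v(\hat R)=v(\hat D)$ is finite, $S(\hat R)=S(\hat D)$, and*

$$v(u)=v(0)+\sqrt u\,v(\hat D)+o(\sqrt u).$$

*Moreover, for each $o(\sqrt u)$-optimal path the weak accumulation points of $x_u/\sqrt u$ lie in $S(\hat D)$. Each point of $S(\hat D)$ is the strong limit of $x_u/\sqrt u$ for some such path.*

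*Proof.* For flat $d$, (P1) gives $\overline{T_2^K(d)-AX}=\overline{T-AX}$. So $(\hat D)$ and $(\hat R)$ are the same problem. By (2.1) its feasible set is $\{d\in C_0:\Pi_0(d)<\infty\}$, which contains $0$ by (P2).

For each feasible $d$, Proposition 3.1 with $\theta=0$ gives a feasible path $x_u=\sqrt u\,d+o(\sqrt u)$, whose cost is $\sqrt u\,ad+o(\sqrt u)$. Hence

$$\limsup_{u\downarrow0}\frac{v(u)}{\sqrt u}\le v(\hat D)\le0.$$

Proposition 3.2 with $\theta=0$ therefore applies to any $o(\sqrt u)$-optimal path. If $u_n\downarrow0$ and $d_{u_n}\rightharpoonup d$, then $d$ is feasible for $(\hat D)$, and (3.2) gives

$$v(\hat D)\le ad=\lim_n\frac{v(u_n)}{\sqrt{u_n}}\le v(\hat D).$$

So $d\in S(\hat D)$. By reflexivity, such a sequence can be chosen to realize $\liminf_{u\downarrow0}v(u)/\sqrt u$, and the expansion follows. For $d\in S(\hat D)$, the path constructed above is then $o(\sqrt u)$-optimal. □

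## 5. Appendix: The order of optimality in the singular case.

An $O(\sqrt u)$-optimal path does not suffice for the expansion in Theorem 4.2, even under $(SDCQ)$. Take $X=Y=\mathbb R$, $K=\mathbb R_-$, and

$$f(x,u)=x^3-x,\qquad G(x,u)=x^2(x-1)^2-u.$$

Both points of $F(0)=\{0,1\}$ are optimal. At $x_0=0$ we have $a=b=-1$, $A=0$, and $q(d)=d^2-1$. Hence $\Lambda_0=\emptyset$, every direction is flat, and $(DCQ)$, $(SSOC)$, and $(W_0)$ hold.

Restorability in the sense of [5, Def. 1] holds too. Indeed, if a path $\sqrt u\,d+uw+o(u)$ violates the constraint by $o(u)$, then $d^2\le1$. So $\gamma\sqrt u\,d+uw$ is feasible for $0<\gamma<1$ and small $u$.

Here $v(\hat D)=-1$, whereas the feasible points near $1$ give $v(u)=-2\sqrt u+o(\sqrt u)$. The constant path $x_u=0$ is $O(\sqrt u)$-optimal, and yet the expansion fails.
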